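# The Storage Sharing Equilibrium without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms on a two-period time-of-use tariff can buy batteries and trade the stored energy in a spot market. How much will each of them buy? Kalathil, Wu, Poolla and Varaiya showed that this nonconvex game has at most one pure Nash equilibrium, and that any such equilibrium is socially optimal. They also showed that it exists under an alignment condition: each firm's expected demand, given the total, is nondecreasing in the total.

We give a short proof of this theorem that uses no derivatives or Kuhn–Tucker conditions. We measure each firm's cost against a fixed benchmark. The excess costs have a positive sum unless total storage is optimal, yet every firm can keep its own excess from being positive. Existence, uniqueness, efficiency and the equilibrium costs all follow from one formula for the excess. We assume ideal storage at a common price, nonnegative demands with finite means, and a total demand whose distribution function is continuous and has a unique quantile at the critical level. Alignment is needed only for existence.

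## I. Sharing Storage among Firms

A battery is bought once. Demand changes every day. On most afternoons, some firm has stored energy to spare while a neighbor runs short. Why not let them trade? And if they do, will they buy the right amount of storage?

### A. The Sharing Opportunity

Kalathil, Wu, Poolla and Varaiya [1], [2] answer these questions for a two-period tariff. In their model, firms first choose capacities and then trade in a daily spot market. Under an alignment condition, the investment game has exactly one pure equilibrium. Total storage equals a planner's choice $Q$, and each firm buys its expected demand on a day when total demand is $Q$.

### B. Challenges in the Analysis

A firm's investment moves the distribution of the spot price, so its cost need not be convex. The proof in [1] handles this by differentiating the cost with the Leibniz rule. For existence, it splits the derivative into two terms and tracks the sign of each. For uniqueness, it writes Kuhn–Tucker conditions, separates the firms that invest from those that do not, and combines the resulting inequalities. We avoid these steps by comparing costs directly.

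### C. Contributions of This Paper

The model and the equilibrium theorem are due to [1]. Our contribution is the proof, which works under Assumptions A.1–A.3 below.

- *Excess Cost:* One subtraction expresses a firm's cost as a constant plus an integral from $Q$ to the installed total.
- *Existence:* Under alignment, a unilateral deviation raises the total cost and harms none of the other firms. So the deviator pays for it.
- *Uniqueness:* Every firm can respond so as to pay at most its benchmark. This forces the total to be $Q$, and a small increase in capacity then identifies each share.
- *Weaker Hypotheses:* No densities are needed. Uniqueness needs no regularity of the conditional means.

### D. Related Work

Khazaei and Zhao [3] obtain an analogous equilibrium for renewable producers, proving uniqueness by summing first-order conditions. Wang, Yu and Wu [4] extend the derivative argument of [1] to single-peaked multi-tier tariffs, which we do not treat. Chakraborty *et al.* [5] show that the equilibrium costs lie in the core of the associated cooperative game. Our comparisons and theorem numbers refer to the arXiv versions of these papers.

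Several of our ingredients are known. The proof of coalitional stability is the dual-price argument for newsvendor games; see Chen and Zhang [6]. The planner's problem is the Rockafellar–Uryasev minimization for conditional value-at-risk [7]. The two conditional means in Theorem 2 are the risk contributions studied by Tasche [8]. The principle that individual guarantees which add up to the social optimum form an equilibrium appears as *guaranteed utility equilibrium* in Csóka *et al.* [9]. We have not seen it applied to this game. The device of summing over firms to identify their shares is already in [1]. None of our proofs invokes a result from these works.

## II. Problem Formulation

We write $x^+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. Integrals are oriented: $\int_a^b=-\int_b^a$.

There are $n$ firms. Firm $k$ has random peak-period demand $X_k$ and buys storage capacity $C_k\ge0$. The demands may be dependent, and they do not respond to the investments. Put

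$$X_c=\sum_k X_k,\qquad C_c=\sum_k C_k,$$

and let $F$ be the distribution function of $X_c$.

The utility charges fixed prices, $\pi_h$ at peak and $\pi_\ell$ off peak. Storage is lossless and costs $\pi_s$ per unit per day. Define

$$\pi_\delta=\pi_h-\pi_\ell,\qquad \gamma=\frac{\pi_\delta-\pi_s}{\pi_\delta}.$$

Our standing assumptions are as follows.

- **A.1** $0<\pi_s<\pi_\delta$.
- **A.2** Each $X_k$ is nonnegative and has a finite mean.
- **A.3** $F$ is continuous, and $F(Q)=\gamma$ has exactly one solution $Q$.

Assumption A.3 holds if $X_c$ has a positive density on $[0,\infty)$, as is assumed in [1]. It gives $F(Q-\varepsilon)<F(Q)<F(Q+\varepsilon)$ for all $\varepsilon>0$, and

$$\pi_\delta\,\mathbb P(X_c>Q)=\pi_s. \tag{1}$$

Let $m_k(t)$ be a version of the conditional mean of $X_k$ given $X_c=t$. For $F$-almost every $t$, we have $m_k(t)\ge0$ and $\sum_k m_k(t)=t$. Since $\{X_c=Q\}$ is a null event, the value at $Q$ needs a definition. We set

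$$\mathbb E[X_k\mid X_c=Q]=\lim_{\varepsilon\downarrow0}\ \mathbb E[X_k\mid Q<X_c\le Q+\varepsilon] \tag{2}$$

whenever the limit exists.

*Remark 1:* This is the usual value. The expectation on the right averages $m_k$ over $(Q,Q+\varepsilon]$, so the limit is $m_k(Q)$ if $m_k$ is continuous at $Q$. It is also the value produced by the Leibniz rule in [1], namely the ratio of the derivatives of $\mathbb E[X_k\mathbf 1\{X_c\le s\}]$ and $F(s)$ at $s=Q$. When the limits (2) exist for all $k$, they are nonnegative and sum to $Q$, because the expectations are nonnegative and their sum lies in $[Q,Q+\varepsilon]$. □

## III. Main Results

### A. The Spot Market

Firms fill their storage off peak and trade their surpluses and deficits at peak. As in [1], stored energy trades at $\pi_h$ when it is scarce and at $\pi_\ell$ otherwise:

$$\pi_{eq}=\pi_\ell+\pi_\delta\mathbf 1\{X_c>C_c\}.$$

At the profile $C=(C_1,\dots,C_n)$, firm $k$ has expected daily cost

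$$
\begin{aligned}
J_k(C)&=(\pi_s+\pi_\ell)C_k+\mathbb E[\pi_{eq}(X_k-C_k)]\\
&=\pi_\ell\mathbb E[X_k]+\pi_sC_k+\pi_\delta\,\mathbb E\big[(X_k-C_k)\mathbf 1\{X_c>C_c\}\big].
\end{aligned}\tag{3}
$$

A group $A$ of firms could instead operate alone, with demand $X_A=\sum_{k\in A}X_k$ and some capacity $B\ge 0$. It would pay

$$K_A(B)=\pi_\ell\mathbb E[X_A]+\pi_sB+\pi_\delta\,\mathbb E[(X_A-B)^+]. \tag{4}$$

### B. The Social Cost and the Excess Costs

The *social cost* is $\sum_kJ_k(C)$. By (3), it equals the cost $K_{\{1,\dots,n\}}(C_c)$ of a single merged firm.

Define the *benchmark* and the *excess cost* of firm $k$ by

$$J_k^*=\pi_\ell\mathbb E[X_k]+\pi_s\mathbb E[X_k\mid X_c\ge Q],\qquad R_k(C)=\frac{J_k(C)-J_k^*}{\pi_\delta}.$$

The benchmark does not depend on $C$, so minimizing $J_k$ is the same as minimizing $R_k$.

**Lemma 1.** *Assume A.1–A.3. For every profile $C$,*

$$R_k(C)=\int_Q^{C_c}\big(C_k-m_k(t)\big)\,dF(t). \tag{5}$$

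*Hence every $R_k(C)$ is zero if $C_c=Q$, while*

$$\sum_kR_k(C)=\int_Q^{C_c}(C_c-t)\,dF(t)>0\quad\text{if } C_c\ne Q. \tag{6}$$

### C. The Non-cooperative Game

In the Storage Investment Game, each firm $k$ chooses $C_k\ge0$ to minimize $J_k$. By an equilibrium we mean a pure Nash equilibrium. The three theorems below contain Theorems 8, 11 and 14 of [1].

**Theorem 1 (Existence).** *Assume A.1–A.3 and the alignment condition: each $m_k$ can be chosen continuous and nondecreasing. Then $C_k^*=m_k(Q)$, $k=1,\dots,n$, is an equilibrium, and every unilateral deviation strictly raises the deviator's cost.*

*Remark 2:* The condition $m_k'\ge0$ of [1] implies this alignment condition. The proof also explains what alignment does: a firm that buys $C_k^*$ pays at most $J_k^*$, whatever the others buy. □

*Example 1:* Alignment cannot simply be dropped. We take Example 10 of [1], where $W$ is uniform on $[0,10]$, $X_1=W\sin^2W$, $X_2=W\cos^2W$ and $\gamma=0.7$. Here $Q=7$. By Theorem 2 below, the only candidate for an equilibrium has $C_1=7\sin^27$ and $C_2=7\cos^27$, and its excess costs are zero. If firm 1 buys one more unit, (5) gives

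$$R_1=\frac1{10}\Big(7\sin^27+1-\int_7^8t\sin^2t\,dt\Big)\approx\frac{4.02-6.20}{10}<0.$$

So this game has no equilibrium. □

**Theorem 2 (Uniqueness).** *Assume A.1–A.3, and let $C$ be any equilibrium. Then the limits (2) exist, and for every $k$,*

$$C_k=\mathbb E[X_k\mid X_c=Q],\qquad J_k(C)=\pi_\ell\mathbb E[X_k]+\pi_s\mathbb E[X_k\mid X_c\ge Q].$$

*In particular, there is at most one equilibrium.*

**Theorem 3 (Properties).** *Assume A.1–A.3. If an equilibrium $C$ exists, the following hold.*

*(a) Social welfare: $C_c=Q$, and $Q$ is the unique total investment that minimizes the social cost.*

*(b) Individual rationality: $J_k(C)\le K_{\{k\}}(B)$ for every firm $k$ and every $B\ge0$.*

*(c) Coalitional stability: $\sum_{k\in A}J_k(C)\le K_A(B)$ for every group $A$ and every $B\ge0$.*

*(d) No arbitrage: $\mathbb E[\pi_{eq}]=\pi_\ell+\pi_s$.*

*(e) Neutrality of the aggregator: if $X_k=0$, then $C_k=0$.*

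*Remark 3:* Part (c) is stated in [1] under alignment. That the benchmarks $J_k^*$ satisfy this inequality without alignment was shown in [5, Theorem 8]. □

## References

[1] D. Kalathil, C. Wu, K. Poolla, P. Varaiya, "The sharing economy for the smart grid," arXiv:1608.06990, 2016.

[2] D. Kalathil, C. Wu, K. Poolla, P. Varaiya, "The sharing economy for the electricity storage," *IEEE Transactions on Smart Grid*, vol. 10, no. 1, 2019.

[3] H. Khazaei, Y. Zhao, "Indirect mechanism design for efficient and stable renewable energy aggregation," arXiv:1810.02930, 2018.

[4] K. Wang, Y. Yu, C. Wu, "Optimal electricity storage sharing mechanism for single peaked time-of-use pricing scheme," arXiv:1912.03456, 2019.

[5] P. Chakraborty, E. Baeyens, K. Poolla, P. P. Khargonekar, P. Varaiya, "Sharing storage in a smart grid: A coalitional game approach," arXiv:1712.02909, 2017.

[6] X. Chen, J. Zhang, "A stochastic programming duality approach to inventory centralization games," *Operations Research*, vol. 57, no. 4, pp. 840–851, 2009.

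[7] R. T. Rockafellar, S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, no. 3, pp. 21–41, 2000.

[8] D. Tasche, "Risk contributions and performance measurement," working paper, Technische Universität München, 1999.

[9] E. Csóka, H. Liu, A. Rodivilov, A. Teytelboym, "A collusion-proof efficient dynamic mechanism," working paper.

## Appendix: Proofs

### A. Proof of Lemma 1

By (1), for any number $C_k$,

$$J_k^*=\pi_\ell\mathbb E[X_k]+\pi_sC_k+\pi_\delta\,\mathbb E\big[(X_k-C_k)\mathbf 1\{X_c>Q\}\big]. \tag{7}$$

Subtracting this from (3) leaves

$$R_k(C)=\mathbb E\Big[(C_k-X_k)\big(\mathbf 1\{X_c>Q\}-\mathbf 1\{X_c>C_c\}\big)\Big].$$

Conditioning on $X_c$ gives (5), and summing over $k$ gives the integral in (6). That integral is the expectation of $|C_c-X_c|$ on the event that $X_c$ lies strictly between $Q$ and $C_c$. If $C_c\neq Q$, this event has positive probability by A.3. □

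### B. Proof of Theorem 1

By Remark 1, the $C_k^*$ are nonnegative and sum to $Q$. So every excess cost is zero at $C^*$.

Let firm $k$ deviate, producing a profile $C$ with $C_c\ne Q$. For each other firm $i$, since $m_i$ is nondecreasing,

$$R_i(C)=\int_Q^{C_c}\big(m_i(Q)-m_i(t)\big)\,dF(t)\le0,$$

whether $C_c$ lies above or below $Q$. The sum of all the excess costs is positive by (6). Hence $R_k(C)>0=R_k(C^*)$. □

### C. Proof of Theorem 2

*The total.* Fix $k$, and let $\alpha=\sum_{i\ne k}C_i$. If $\alpha\le Q$, firm $k$ can buy $Q-\alpha$ and have excess zero. If $\alpha>Q$, it can buy nothing and have excess $-\int_Q^\alpha m_k\,dF\le0$. Since $C$ is an equilibrium, $R_k(C)\le0$ for every $k$. By (6), $C_c=Q$. Thus $R_k(C)=0$, which is the cost formula.

*The shares.* Buying $\varepsilon>0$ more cannot help firm $k$, so (5) gives $\int_Q^{Q+\varepsilon}(C_k+\varepsilon-m_k)\,dF\ge0$. Dividing by $F(Q+\varepsilon)-F(Q)>0$, we get

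$$C_k+\varepsilon-\mathbb E[X_k\mid Q<X_c\le Q+\varepsilon]\ \ge\ 0.$$

These $n$ nonnegative numbers sum to

$$Q+n\varepsilon-\mathbb E[X_c\mid Q<X_c\le Q+\varepsilon]\ \le\ n\varepsilon.$$

So each of them tends to zero as $\varepsilon\downarrow0$. That is, the limit (2) exists and equals $C_k$. □

### D. Proof of Theorem 3

We have just shown that $C_c=Q$ and $J_k(C)=J_k^*$. Part (a) then follows from Lemma 1, part (d) from (1), and part (e) from the formula for $C_k$.

For (c), sum (7) over $k\in A$, using any capacities that add up to $B$:

$$\sum_{k\in A}J_k^*=\pi_\ell\mathbb E[X_A]+\pi_sB+\pi_\delta\,\mathbb E\big[(X_A-B)\mathbf 1\{X_c>Q\}\big].$$

This is at most $K_A(B)$, because $(X_A-B)\mathbf 1\{X_c>Q\}\le(X_A-B)^+$. Part (b) is the case $A=\{k\}$. □
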